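# The Convergence Rate of Q-learning in Arbitrarily Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast unmodified Q-learning converges when occupation frequencies are not bounded from below. Consider any finite or countable MDP with discount factor $\gamma$, and any learning policy that gives each action probability at least $R$. With harmonic learning rates, the error at a state-action pair visited $N$ times is $O((D/N)^\lambda)$ up to logarithms of $D$, where $D$ is the number of distinct pairs visited so far. This holds for every $0<\lambda<1/2$ with $(1-\lambda)R^\lambda>\gamma$, and this threshold is sharp. The constant does not depend on the MDP, and neither ergodicity nor convergence of the policy is needed. Rescaled learning rates approach the best exponent available to any estimator. As a consequence, the worst-case regret of $\epsilon$-greedy Q-learning is $T\exp(-\sqrt{\log(1/\gamma)\log T})$ up to lower-order factors. For sampling from a fixed distribution, we find the exact worst-case exponent for every transition kernel and every sampling distribution.

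## 1 INTRODUCTION

Szepesvári (1997) bounded the almost sure convergence rate of Q-learning (Watkins and Dayan, 1992) in finite MDPs. His exponent is $(1-\gamma)p_{\min}/p_{\max}$, capped at $1/2$, where $p_{\min}$ and $p_{\max}$ are the extreme occupation frequencies. He suggested that a more refined ratio would make the bound tight. He also asked for explicit constants, and for rates under learning policies whose exploration dies out.

Many finite-time bounds have followed (Even-Dar and Mansour, 2003; Qu and Wierman, 2020; Li et al., 2024; Peng, 2026), recently also for changing policies (Nanda and Chen, 2025; Singh et al., 2026). They depend on $1/p_{\min}$ or on a covering time. These quantities can be exponential in the number of states even when actions are chosen uniformly, and they are infinite in countably infinite MDPs. Bounds that avoid them are known when a bonus or a penalty is added to the update (Jin et al., 2018; Yan et al., 2023).

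We show that the original algorithm has a rate that involves none of these quantities. The relevant ratio is the smallest probability $R$ of an *action*. State frequencies play no role, because the state from which Q-learning bootstraps is the state that it visits next. We identify the exact exponent up to which the required experience is linear in the number of visited pairs. Beyond that exponent it can be exponential. To our knowledge these are the first rates for ordinary Q-learning that hold in every countable discounted MDP with bounded rewards.

## 2 Q-LEARNING

The state space $X$ is finite or countable, the action set $A$ is finite, and $0<\gamma<1$. We write $i=(x,a)$ for a pair and put $H=1/(1-\gamma)$. At time $t=1,2,\dots$ the learner tries $i_t=(x_t,a_t)$ and observes a reward $r_t\in[-1,1]$ and a successor $y_t$. Given the past and $i_t$, the law of $(r_t,y_t)$ depends only on $i_t$, and $y_t$ has law $P(i_t,\cdot)$. Let $Q^*$ be the optimal action-value function and $V^*(x)=\max_aQ^*(x,a)$.

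Starting from a fixed table with $|Q_1|\le H$, the algorithm changes one entry per step:

$$Q_{t+1}(i_t)=(1-\alpha_{n_t})Q_t(i_t)+\alpha_{n_t}\Big(r_t+\gamma\max_bQ_t(y_t,b)\Big),\qquad \alpha_n=\frac{c}{n+c}.\tag{1}$$

Here $N_t(i)=\#\{s<t:i_s=i\}$ and $n_t=N_t(i_t)+1$. The constant $c\ge1$ is the *gain*, and $c=1$ gives the harmonic rates of (Szepesvári, 1997). Both $Q_t$ and $Q^*$ are bounded by $H$. Put

$$e_t(i)=|Q_t(i)-Q^*(i)|,\qquad \Delta_t=\max_a e_t(x_t,a),\qquad D_t=\#\{i_1,\dots,i_t\}.$$

In *on-line learning* we have $x_{t+1}=y_t$. Let $\mathcal F_t$ be the history up to and including $x_t$, and let $\mathcal G_t$ also include $a_t$. The learning policy is *$R$-exploring* if

$$\Pr(a_t=a\mid\mathcal F_t)\ge R>0\quad\text{for all }a\text{ and }t.\tag{2}$$

Otherwise it may depend on the history in any way. In *independent sampling*, each $i_t$ is instead drawn, independently of the past, from a fixed distribution $p$ that is positive at every pair.

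## 3 THE MAIN RESULTS

Let $\lambda_c(R)$ be the unique root in $(0,c)$ of

$$(1-\lambda/c)R^\lambda=\gamma.$$

Write $\gamma_\lambda=\gamma/(1-\lambda/c)$. For $0<\lambda<c$, the condition $\lambda<\lambda_c(R)$ is equivalent to $\gamma_\lambda<R^\lambda$.

**THEOREM 3.1** *Consider on-line learning with an $R$-exploring policy in any MDP. Let $0<\lambda<\min\{1/2,\lambda_c(R)\}$ and*

$$B=\frac{12Hc}{(R^\lambda-\gamma_\lambda)\sqrt{\lambda(1-2\lambda)}}.$$

*Then for every $T$,*

$$\mathbb E\sum_{t\le T}\Delta_t^{1/\lambda}\le B^{1/\lambda}\,\mathbb ED_T,\tag{3}$$

$$\mathbb E\max_{t\le T}\sum_iN_t(i)\,e_t(i)^{1/\lambda}\le B^{1/\lambda}\,\mathbb ED_T.\tag{4}$$

*These two bounds use (2) only for $t\le T$. Moreover, there is a random variable $Z$ with $\mathbb EZ^{1/\lambda}\le4B^{1/\lambda}$ such that, for all $t$ and all $i$ with $N_t(i)\ge1$,*

$$|Q_t(i)-Q^*(i)|\le Z\left(\frac{D_t\log_2^2(2D_t)}{N_t(i)}\right)^{\lambda}.\tag{5}$$

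By Jensen's inequality, (3) gives

$$\frac1T\,\mathbb E\sum_{t\le T}\Delta_t\le B\left(\frac{\mathbb ED_T}{T}\right)^\lambda.\tag{6}$$

In a finite MDP, (3) also shows that the expected number of times at which $\Delta_t>\varepsilon$, over the whole infinite run, is at most $|X||A|(B/\varepsilon)^{1/\lambda}$.

Since $(1-\lambda)R^\lambda\ge1-\lambda(1+\log(1/R))$ on $[0,1]$, we have

$$\lambda_1(R)\ge\frac{1-\gamma}{1+\log(1/R)}\ge R(1-\gamma).$$

For $R<1$, the exponent $\lambda_c(R)$ increases to $\log\gamma/\log R$ as $c\to\infty$. Both ends of this range are sharp.

**THEOREM 3.2** *Let $0<R\le1/2$. The following examples have two actions and a fixed $R$-exploring policy.*

*(i) Let $c=1$. There are a countable MDP, an initial table and a pair $i$ such that with probability one (w.p.1) $D_t=O(\log t)$, $N_t(i)$ is of order $t$, and $\limsup_t t^\lambda e_t(i)=\infty$ for every $\lambda>\lambda_1(R)$. For each such $\lambda$, the sum $\sum_{t\le T}\Delta_t^{1/\lambda}$ exceeds a fixed positive power of $T$ infinitely often.*

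*(ii) Let $Q_t$ be any estimate computed from the history, model-based or not. For all $k\ge1$ and $\lambda>0$ there is an MDP with $k$ states in which*

$$\mathbb E\sum_t\Delta_t^{1/\lambda}\ge2^{-4-1/\lambda}\big(\gamma^{1/\lambda}/R\big)^k.$$

*This is exponential in $k$ when $\lambda>\log\gamma/\log R$.*

Under independent sampling we can find the exponent for each kernel separately. Put

$$(Mf)(i)=\sum_yP(i,y)\max_bf(y,b).$$

For $0\le\lambda<1$ let $W_\lambda$ be the least solution, with values in $[0,\infty]$, of

$$W_\lambda=p^{-\lambda}+\frac{\gamma}{1-\lambda}MW_\lambda.\tag{7}$$

It is the increasing limit of the iterates started at zero, so every nonnegative supersolution dominates it. It is also the optimal value in an auxiliary problem with reward $p(i)^{-\lambda}$ and discount factor $\gamma/(1-\lambda)$. Since $W_\lambda$ increases with $\lambda$, we define $\lambda^*(i)=\sup\{\lambda:W_\lambda(i)<\infty\}$.

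**THEOREM 3.3** *Consider independent sampling with $c=1$ and arbitrary $P$ and $p$.*

*(i) Let $0<\delta<1$ and $\ell_t=\log(20t^3/\delta)$. With probability at least $1-\delta$, for all $t$, $i$ and $\lambda\in[0,1/2]$,*

$$|Q_t(i)-Q^*(i)|\le16H\,W_\lambda(i)\,(\ell_t/t)^\lambda.\tag{8}$$

*(ii) For every pair $i$ there are reward distributions and an initial table for which w.p.1*

$$\limsup_{t\to\infty}\frac{\log e_t(i)}{\log t}=-\min\{1/2,\lambda^*(i)\}.$$

In a finite MDP $\lambda^*=1-\gamma$, and $p$ affects only the constant. This agrees with the slow mean-square rate discussed in (Devraj and Meyn, 2020). In infinite MDPs $p$ can change the exponent.

Finally, consider the $\epsilon$-greedy policy, which acts uniformly at random with probability $\epsilon_t$ and greedily otherwise. Put

$$\mathrm{Reg}_T=\sum_{t\le T}\big(V^*(x_t)-Q^*(x_t,a_t)\big),\qquad\kappa_T=\sqrt{\frac{\log(1/\gamma)}{\log T}}.$$

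**THEOREM 3.4** *Let $T\ge8$.*

*(i) If $\epsilon_t=\exp(-\sqrt{\log(1/\gamma)\log t})$, then in every MDP and from every initial table with $|Q_1|\le H$,*

$$\mathbb E\,\mathrm{Reg}_T\le C(\log T)^{3/4}\,(\mathbb ED_T)^{\kappa_T}\,T^{1-\kappa_T},$$

*where $C$ depends only on $\gamma$, $|A|$ and $c$.*

*(ii) Let $Q_1=0$ and let ties be broken in a fixed order. For every non-increasing sequence $\epsilon_t$ and any learning rates, there is an MDP with two actions and at most $2+1/\kappa_T$ states in which*

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{1-\gamma}{400}\,T^{1-\kappa_T}.$$

On MDPs of the size in (ii), the factor $(\mathbb ED_T)^{\kappa_T}$ is bounded. The two estimates therefore match up to a factor $O((\log T)^{3/4})$.

Steps 1–4 prove Theorem 3.1, Steps 5–7 prove Theorem 3.3, Step 8 proves Theorem 3.2, and Step 9 proves Theorem 3.4.

**Step 1.** Put $q=1/\lambda>2$ and $K=H\sqrt{c/(\lambda(1-2\lambda))}$. For later use we allow $T$ to be any bounded random time with $\{T\ge t\}\in\mathcal F_t$ for all $t$. Write $d=\mathbb ED_T$.

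As in (Szepesvári, 1997), we compare (1) with the recursion that bootstraps from $V^*$. Let

$$\xi_t=r_t+\gamma V^*(y_t)-Q^*(i_t),\qquad u_t=\max_be_t(y_t,b).$$

Given $\mathcal G_t$, the variable $\xi_t$ has mean zero and lies in an interval of length $2H$.

Fix a pair $i$ and let $t_1<t_2<\cdots$ be its visit times. If there is no $n$th visit, set $t_n=\infty$ and $\xi_\infty=u_\infty=0$. Define

$$\begin{aligned}
\zeta_0&=Q_1(i)-Q^*(i),&\zeta_n&=(1-\alpha_n)\zeta_{n-1}+\alpha_n\xi_{t_n},\\
z_0&=0,&z_n&=(1-\alpha_n)z_{n-1}+\alpha_n\gamma u_{t_n}.
\end{aligned}$$

We have $|\max_bQ_t(y_t,b)-V^*(y_t)|\le u_t$. By induction, the signed error at $i$ after $n$ updates differs from $\zeta_n$ by at most $z_n$. Thus

$$e_t(i)\le|\zeta_n|+z_n,\qquad n=N_t(i).\tag{9}$$

In both recursions the $k$th input has weight $v_k=\alpha_k\prod_{j=k+1}^n(1-\alpha_j)$ after $n$ updates. Since $v_{k+1}/v_k=(k+c)/(k+1)\ge1$,

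$$v_k\le\alpha_n\le\frac c{n+1},\qquad\sum_{k\le n}v_k\le1.\tag{10}$$

The initial value has weight $\prod_{k\le n}k/(k+c)\le1/(n+1)$.

**Step 2.** We show that the noise costs a constant amount per visited pair. Condition on $\mathcal G_{t_1}$. The $\xi_{t_k}$ are martingale differences. By Hoeffding's lemma and (10), the sum $S=\sum_kv_k\xi_{t_k}$ satisfies $\mathbb Ee^{\theta S}\le e^{\theta^2H^2\alpha_n/2}$.

For $m\ge2$, use the inequality $|S|^m\le(m/(e\theta))^m(e^{\theta S}+e^{-\theta S})$ with $\theta^2=m/(H^2\alpha_n)$. It shows that the $L^m$ norm of $S$ is at most $H\sqrt{m\alpha_n}$. Adding the initial term, we get

$$\mathbb E\big[|\zeta_n|^m\mid\mathcal G_{t_1}\big]^{1/m}\le3H\sqrt{\frac{mc}{n+1}}.\tag{11}$$

Take $m=q$. As $\sum_{n\ge0}(n+1)^{-q/2}\le1/(1-2\lambda)$, the conditional mean of $\sum_{n\ge0}|\zeta_n|^q$ is at most $(3K)^q$.

Next take $m=2/(\lambda(1-2\lambda))\ge q$, so that $m(1/2-\lambda)=q$. Then

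$$\mathbb E\Big[\sup_{n\ge1}(n^\lambda|\zeta_n|)^m\Bigm|\mathcal G_{t_1}\Big]\le(3\sqrt2K)^m\sum_{n\ge1}(n+1)^{-q}\le(5K)^m.$$

Hence the conditional mean of $\sup_nn|\zeta_n|^q$ is at most $(5K)^q$.

The event $\{t_1\le T\}$ belongs to $\mathcal G_{t_1}$, and its probabilities sum over all pairs to $d$. Displaying the dependence on $i$, we obtain

$$\mathbb E\sum_{i:\,t_1(i)\le T}\ \sum_{n\ge0}|\zeta_n(i)|^q\le(3K)^qd,\qquad
\mathbb E\sum_{i:\,t_1(i)\le T}\sup_n n|\zeta_n(i)|^q\le(5K)^qd.\tag{12}$$

**Step 3.** The process $z_n$ is controlled by a version of Hardy's inequality. The proof follows Elliott's argument (see (Hardy et al., 1952), Theorem 326).

**LEMMA 3.5** *If $f_n\ge0$, $z_0=0$ and $z_n=(1-\alpha_n)z_{n-1}+\alpha_nf_n$, then*

$$\sum_{n\le N}z_n^q\le(1-\lambda/c)^{-q}\sum_{n\le N}f_n^q.$$

*Proof.* We have $cf_n=(n+c)z_n-nz_{n-1}$. Multiply by $z_n^{q-1}$ and use Young's inequality $z_{n-1}z_n^{q-1}\le\lambda z_{n-1}^q+(1-\lambda)z_n^q$. This gives

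$$cf_nz_n^{q-1}\ge(c-\lambda)z_n^q+\lambda\big[(n+1)z_n^q-nz_{n-1}^q\big].$$

The brackets telescope to a nonnegative number. Therefore

$$(c-\lambda)\sum_{n\le N}z_n^q\le c\sum_{n\le N}f_nz_n^{q-1}\le c\Big(\sum_{n\le N}f_n^q\Big)^\lambda\Big(\sum_{n\le N}z_n^q\Big)^{1-\lambda}$$

by Hölder's inequality, and the claim follows. $\square$

**Step 4.** Define the finite quantities

$$\bar\Delta=\Big(\mathbb E\sum_{t\le T}\Delta_t^q\Big)^\lambda,\qquad
\bar e=\Big(\mathbb E\sum_{t\le T}e_t(i_t)^q\Big)^\lambda,\qquad
\bar u=\Big(\mathbb E\sum_{t<T}u_t^q\Big)^\lambda.$$

We bound each of them by the next.

First, the action attaining $\Delta_t$ is chosen with conditional probability at least $R$. Since $\{T\ge t\}\in\mathcal F_t$,

$$R^\lambda\bar\Delta\le\bar e.\tag{13}$$

Second, group the times $t\le T$ according to the pair visited. A pair visited $N$ times contributes the terms $n=0,\dots,N-1$ of (9), and these involve only $u_t$ with $t<T$. Apply Lemma 3.5 to each pair with $f_n=\gamma u_{t_n}$. Each $u_t$ belongs to exactly one pair, so Minkowski's inequality and (12) give

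$$\bar e\le3Kd^\lambda+\gamma_\lambda\bar u.\tag{14}$$

Third, $y_t=x_{t+1}$, and the update at time $t$ changes the table by at most $2H\alpha_{n_t}$. Hence $u_t\le\Delta_{t+1}+2H\alpha_{n_t}$. Also $\sum_n\alpha_n^q\le c/(q-1)\le c$, so $\sum_{t\le T}\alpha_{n_t}^q\le cD_T$. It follows that

$$\bar u\le\bar\Delta+2Kd^\lambda.\tag{15}$$

Since $\gamma_\lambda<R^\lambda\le1$, inequalities (13)–(15) yield

$$\bar\Delta\le\frac{5Kd^\lambda}{R^\lambda-\gamma_\lambda}.\tag{16}$$

This proves (3).

For (4), Jensen's inequality and (10) give $nz_n^q\le c\sum_{k\le n}u_{t_k}^q$. Together with (9) and the second bound in (12), this shows that

$$\Big(\mathbb E\max_{t\le T}\sum_iN_t(i)e_t(i)^q\Big)^\lambda\le5Kd^\lambda+\sqrt c\,\bar u\le\frac{12\sqrt c\,Kd^\lambda}{R^\lambda-\gamma_\lambda}=Bd^\lambda.$$

For (5), let $T_j$ be the first time at which $D_t=2^j$, possibly infinite. Then $\{T_j\ge t\}=\{D_{t-1}<2^j\}\in\mathcal F_t$. Let $Y_j=\sup_{t\le T_j}\sum_iN_t(i)e_t(i)^q$. Applying (4) to $\min(T_j,n)$ and letting $n\to\infty$ gives $\mathbb EY_j\le B^q2^j$. Put

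$$Z^q=2\sum_{j\ge1}2^{-j}j^{-2}Y_j,$$

so that $\mathbb EZ^q\le4B^q$. If $2^{j-1}\le D_t<2^j$, then $t<T_j$ and

$$N_t(i)e_t(i)^q\le Y_j\le Z^q2^{j-1}j^2\le Z^qD_t\log_2^2(2D_t).$$

Theorem 3.1 is proved.

**Step 5.** We turn to independent sampling with $c=1$. In this case

$$Q_t(i)=\frac{Q_1(i)+\sum_{s<t}\mathbf 1\{i_s=i\}\big(r_s+\gamma\max_bQ_s(y_s,b)\big)}{1+N_t(i)}.\tag{17}$$

We use the following form of Freedman's (1975) inequality. Let $Y_1,\dots,Y_n$ be adapted variables with $|Y_s|\le1$, whose conditional second moments sum to at most a constant $v$. Then with probability at least $1-2e^{-\ell}$,

$$\Big|\sum_s\big(Y_s-\mathbb E[Y_s\mid\text{past}]\big)\Big|\le\sqrt{2v\ell}+2\ell.\tag{18}$$

For each $t$, at most $t$ pairs satisfy $p(i)t\ge\ell_t$. For each such pair, apply (18) over $s<t$, with $v=p(i)t$ and $\ell=\ell_t$, to the two sequences

$$\mathbf 1\{i_s=i\}\qquad\text{and}\qquad\mathbf 1\{i_s=i\}\,\frac{r_s+\gamma\max_bQ_s(y_s,b)-Q^*(i)}{2H}.$$

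The total failure probability is at most $\sum_t4te^{-\ell_t}\le\delta$. The conditional mean of the second variable is at most $\gamma p(i)(Me_s)(i)/(2H)$ in absolute value.

Put $\sigma=\sqrt{p(i)t\ell_t}\ge\ell_t>2$. The right side of (18), increased by one, is at most $4\sigma$. Outside the failure event, (17) therefore gives

$$|1+N_t(i)-p(i)t|\le4\sigma,\qquad(1+N_t(i))\,e_t(i)\le8H\sigma+\gamma p(i)\sum_{s<t}(Me_s)(i).$$

As $e_t\le2H$, we conclude that for all $\lambda\in[0,1/2]$,

$$e_t(i)\le16H\Big(\frac{\ell_t}{p(i)t}\Big)^\lambda+\frac\gamma t\sum_{s<t}(Me_s)(i).$$

This inequality is trivial when $p(i)t<\ell_t$, so it holds for all pairs. Now (8) follows by induction on $t$ from (7), the monotonicity of $\ell_t$, and $\sum_{s<t}s^{-\lambda}\le t^{1-\lambda}/(1-\lambda)$.

**Step 6.** The next lemma is the converse of Step 5. It allows several pairs to be selected at once, so that it also applies to excursions of a trajectory.

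**LEMMA 3.6** *Let $p(i)>0$ and $\sum_ip(i)\le1$. In each of a sequence of independent rounds $s=1,2,\dots$, let pair $i$ be selected with probability $p(i)$. Write $\chi_s(i)$ for the indicator of this event, and put $N_t(i)=\sum_{s<t}\chi_s(i)$. Given that it is selected, $i$ receives a successor $y_s(i)$ with law $P(i,\cdot)$. Suppose that nonnegative tables $U_t$ satisfy*

$$U_t(i)\ge\frac{1+\gamma\sum_{s<t}\chi_s(i)\max_bU_s(y_s(i),b)}{1+N_t(i)}.\tag{19}$$

*If $W_\mu(i_0)=\infty$ for some $0<\mu<1$, then w.p.1 $\limsup_tt^\lambda U_t(i_0)=\infty$ for every $\lambda>\mu$.*

*Proof.* Fix $\lambda>\mu$ and choose $\nu$ with $\mu<\nu<\min(\lambda,1)$. Choose $\eta\in(0,1/2)$ so small that $\theta=\gamma(1-\eta)^2/(1+\eta)$ satisfies $\theta/(1-\nu)\ge\gamma/(1-\mu)$. Define deterministic tables by

$$g_t(i)=\eta\,\mathbf 1\{p(i)t\le1\}+\theta h_t(i),\qquad h_t=\frac1t\sum_{s<t}Mg_s.$$

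By induction they take values in $[0,1]$. We first show that $U_t$ dominates $g_t$ up to a logarithmic factor.

The variable $S_t(i)=\sum_{s<t}\chi_s(i)\max_bg_s(y_s(i),b)$ is a sum of independent $[0,1]$-valued terms, with mean $p(i)t\,h_t(i)$. Let $L_t=2\ell_t/\eta$. We claim that with probability at least $1-\delta$, for all $t$ and $i$,

$$S_t(i)\ge(1-\eta)p(i)t\,h_t(i)-L_t,\qquad N_t(i)\le(1+\eta)p(i)t+L_t.\tag{20}$$

For the fewer than $t$ pairs with $p(i)t>1$, apply (18) with $v$ equal to the mean, and use $\sqrt{2v\ell}\le\eta v+\ell/(2\eta)$. For the remaining pairs the first inequality is trivial. With $j=\lceil L_t\rceil$, the second fails for one of them with probability at most

$$\sum_{i:\,p(i)t\le1}\frac{(p(i)t)^j}{j!}\le\frac t{j!}\le te^{-\ell_t}.$$

The total failure probability is at most $\sum_t5te^{-\ell_t}\le\delta$, as claimed.

On the event (20) we prove $U_t\ge g_t/(3L_t)$ by induction. Suppose it holds before time $t$. Since $L_t$ is increasing, (19) and (20) give

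$$3L_tU_t(i)\ge\frac{3L_t+\gamma S_t(i)}{1+N_t(i)}\ge\frac{2L_t+\gamma(1-\eta)\,p(i)t\,h_t(i)}{1+L_t+(1+\eta)\,p(i)t}.$$

As $L_t\ge3$, the last fraction is at least $1$ when $p(i)t\le1$. It is always at least $\gamma(1-\eta)h_t(i)/(1+\eta)$, because this number is at most $1\le2L_t/(1+L_t)$. Averaging the two bounds with weights $\eta$ and $1-\eta$ gives $3L_tU_t(i)\ge g_t(i)$.

It remains to show that $g_t(i_0)$ decays slowly. Let $\omega_t=\Gamma(t+1)/\Gamma(t+2-\nu)$, which is of order $t^{\nu-1}$. From $\omega_{t-1}-\omega_t=(1-\nu)\omega_t/t$ we get

$$\sum_{t>s}\frac{\omega_t}t=\frac{\omega_s}{1-\nu}.$$

Also $\eta\sum_{t\le1/p(i)}\omega_t\ge b_0p(i)^{-\nu}$ for some $b_0>0$ independent of $i$. Hence $\hat g=\sum_t\omega_tg_t$ satisfies

$$\hat g\ge b_0p^{-\nu}+\frac\theta{1-\nu}\sum_s\omega_sMg_s\ge b_0p^{-\mu}+\frac\gamma{1-\mu}M\hat g.$$

Thus $\hat g/b_0$ is a supersolution of (7) with parameter $\mu$, and $\hat g(i_0)=\infty$.

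If $U_t(i_0)=O(t^{-\lambda})$ held on the event (20), we would have $g_t(i_0)=O(t^{-\lambda}\log t)$. Since $\nu<\lambda$, this would make $\hat g(i_0)$ finite, a contradiction. Letting $\delta\to0$ completes the proof. $\square$

**Step 7.** We prove Theorem 3.3(ii). By (8), the upper limit there is w.p.1 at most $-\min\{1/2,\lambda^*(i)\}$ for all rewards and initial tables.

If $\lambda^*(i)\le1/2$, take zero rewards and $Q_1=1$. Then $Q^*=0$, and (17) shows that Lemma 3.6 applies to $U_t=Q_t$ with any $\mu\in(\lambda^*(i),1)$. This gives equality.

If $\lambda^*(i)>1/2$, let the rewards be independent fair signs, so that again $Q^*=0$. We use the antichain argument of Erdős (1945). Fix $t$ and $\lambda>1/2$. Condition on all sampled pairs and successors, and on all rewards except the $N=N_t(i)$ rewards received at $i$.

Every entry of every table is non-decreasing in every reward. By (17), changing one of the $N$ signs from $-1$ to $1$ therefore raises $Q_t(i)$ by at least $2/(1+N)$. So among the sign vectors with $|Q_t(i)|\le t^{-\lambda}$, every chain has at most $1+(1+N)t^{-\lambda}$ elements. These vectors can thus be partitioned into at most that many antichains. By Sperner's theorem each antichain has probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(1+N)^{-1/2}$. Hence

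$$\Pr\big(e_t(i)\le t^{-\lambda}\big)\le\mathbb E(1+N_t(i))^{-1/2}+t^{1/2-\lambda}\longrightarrow0.$$

So w.p.1 $e_t(i)>t^{-\lambda}$ infinitely often, which proves equality in this case too.

**Step 8.** The examples for Theorem 3.2 are versions of the familiar combination lock. The states are $1,2,\dots$, and the process starts in state $1$. The action *forward* leads from $j$ to $j+1$, and the action *reset* leads to $1$. The policy chooses forward with probability $R$.

For (i), take the infinite lock with zero rewards and $Q_1=1$. Split the trajectory into rounds, each ending with a reset. The rounds are independent. Each contains the pair $(j,\text{forward})$ at most once, with probability $p(j)=R^j$, and $\sum_jp(j)\le1$.

Let $U_s(j)$ be the entry of this pair at the start of round $s$. Its target in that round is at least $\gamma U_s(j+1)$. Thus (19) holds for the MDP that has only the forward action. For $\mu=\lambda_1(R)$,

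$$W_\mu(1)=R^{-\mu}\sum_{k\ge0}\Big(\frac{\gamma}{(1-\mu)R^\mu}\Big)^k=\infty.$$

Lemma 3.6 gives $\limsup_ss^\lambda U_s(1)=\infty$ for every $\lambda>\mu$.

By the law of large numbers, the first $s$ rounds take order $s$ steps and contain asymptotically $Rs$ visits to $i=(1,\text{forward})$. By the Borel–Cantelli lemma they reach depth $O(\log s)$. This proves the first assertion.

For the second, fix $\mu<\lambda'<\lambda$. All targets are nonnegative, so (17) and the visit counts give $U_{s'}(1)\ge U_s(1)/3$ for $s\le s'\le2s$ and all large $s$. For infinitely many $s$, the starting times of these rounds therefore contribute at least $s^{1-\lambda'/\lambda}$ to $\sum_t\Delta_t^{1/\lambda}$.

For (ii), cut the lock at state $k$. Let forward at $k$ lead to $1$ and pay either always $0$ or always $1$. All other rewards are zero. At every state, the values $Q^*(j,\text{forward})$ in these two MDPs differ by at least $\gamma^k$.

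Put $n=\lfloor R^{-k}/2\rfloor\ge R^{-k}/4$. With probability at least $1-nR^k\ge1/2$, the pair $(k,\text{forward})$ is not tried in the first $n$ steps. On this event the observations, and hence the estimates, agree in the two MDPs. At each of these steps one of the two errors is then at least $\gamma^k/2$. So in one of the two MDPs

$$\mathbb E\sum_{t\le n}\Delta_t^{1/\lambda}\ge\frac n4\Big(\frac{\gamma^k}2\Big)^{1/\lambda},$$

which proves Theorem 3.2.

**Step 9.** For Theorem 3.4 write $\beta=\log(1/\gamma)$, $L=\log T$ and

$$\rho=T^{-\kappa_T}=e^{-\sqrt{\beta L}}=\gamma^{1/\kappa_T}.$$

In (i), condition (2) holds up to time $T$ with $R=\rho/|A|$. Put

$$b=\log|A|+3+4\beta,\qquad\lambda=\frac\beta{\sqrt{\beta L}+b}\le\frac14.$$

Then $\lambda\log(1/R)\le\beta-3\lambda$ and $\gamma_\lambda\le\gamma e^{2\lambda}$. Hence

$$R^\lambda-\gamma_\lambda\ge\gamma(e^{3\lambda}-e^{2\lambda})\ge\gamma\lambda,$$

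and $B=O(\lambda^{-3/2})=O(L^{3/4})$. Since $\lambda\ge\kappa_T-b/L$ and $1\le\mathbb ED_T\le T$, inequality (6) gives

$$\mathbb E\sum_{t\le T}\Delta_t\le Be^b\,T\,(\mathbb ED_T/T)^{\kappa_T}.$$

A greedy action contributes at most $2\Delta_t$ to the regret, and any action contributes at most $2H$. It remains to bound the expected number of exploratory steps. We have $\epsilon_t\le\rho\exp\sqrt{\beta\log(T/t)}$, so

$$\sum_{t\le T}\epsilon_t\le T\rho\int_0^1e^{\sqrt{\beta\log(1/x)}}\,dx=O(T\rho).$$

This proves (i).

For (ii), let $t_0=\lceil T/2\rceil$. If $\epsilon_{t_0}\ge\rho$, take one state with rewards $0$ and $1$. Exploration during the first $t_0$ steps already gives expected regret at least $T\rho/4$.

Otherwise let $k=\lceil1/\kappa_T\rceil$. Take the $k$-state lock of Step 8 with final reward $1$, and label the actions so that ties favour reset. Start the process in an extra state, where both actions pay zero and lead to state $1$ with probability $1/T$, and otherwise stay.

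With probability at least $1/(8e)$, the lock is entered at a time in $[t_0,3T/4]$. Condition on such an entry time. The table stays zero until the first positive reward. Until then, each step in the lock chooses forward with probability $\epsilon_t/2\le\rho/2$. The reward is therefore found by time $T$ with probability at most $T(\rho/2)^k\le1/2$.

It follows that at each of the at least $T/4$ times in $[3T/4,T]$, reset is chosen with conditional probability at least $1/4$. A reset at state $j$ costs

$$V^*(j)-\gamma V^*(1)\ge(1-\gamma)V^*(1)\ge(1-\gamma)\gamma^{k-1}\ge(1-\gamma)\rho.$$

The expected regret is thus at least $(1-\gamma)T\rho/(128e)$. This proves Theorem 3.4. $\square$

## 4 DISCUSSION AND CONCLUSIONS

The equation $(1-\lambda/c)R^\lambda=\gamma$ separates three effects. Discounting contracts the error by $\gamma$. Averaging over old targets expands it by $1/(1-\lambda/c)$, and a larger gain makes this factor as close to one as desired. Bootstrapping from an action that is seldom tried expands it by $R^{-\lambda}$, and Theorem 3.2(ii) shows that no estimator avoids this factor. So, for bounds of the form (3), building a model cannot improve on the exponents that Q-learning approaches with a large gain.

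Several ingredients have precedents. Regrouping errors along the trajectory, as in (14), is the device of Jin et al. (2018), whose weight identity corresponds to $q=1$ in Lemma 3.5. They rely on a bonus to relate the bootstrapped value to the action actually taken. Inequality (13) replaces the bonus by a change of measure, in the spirit of the $L^p$ analysis of approximate value iteration (Munos, 2007). Its cost $R^{-1/q}$ is affordable only when $q$ is large enough, and this determines the exponent. Hu and Wager (2023) find an exponent of a similar kind, balancing mixing against action overlap, in partially observed off-policy evaluation.

The slowness of undirected exploration on long chains goes back to Whitehead (1991). Dann et al. (2022) give guarantees for $\epsilon$-greedy exploration with a regression-based algorithm in episodic problems. For Q-learning itself, Singh et al. (2026) obtain regret close to $T^{9/10}$ with a smoothed $\epsilon$-greedy rule under irreducibility assumptions. Theorem 3.4 gives the rate without such assumptions. In particular, the regret is sublinear in every finite MDP, and in every countable MDP where $\mathbb ED_T=O(T^a)$ for some $a<1$. Some condition on $D_T$ is needed, since a lookup table learns nothing useful along a path that never returns. Ayesta et al. (2025) show that on-line Q-learning can indeed be unstable in infinite state spaces.

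Steps 1–4 also cover aggregated states, with an arbitrary underlying state space and countably many cells. Suppose that some table $\bar Q$ on the cells, bounded by $H$, is uniformly within $\varepsilon$ of $Q^*$. Measure errors from $\bar Q$, and let $D_T$ count cell-action pairs. The variables $\xi_t$ are unchanged, and (9) acquires an additional term $2\varepsilon$. Therefore (6) holds with the additional term $2\varepsilon/(R^\lambda-\gamma_\lambda)$, whether or not the iterates converge.

Some questions remain. We have not treated the boundary case $\lambda=\lambda_c(R)$, and we proved sharpness only for $c=1$ and in the limit $c\to\infty$. In a fixed finite ergodic MDP, bounds that involve $p_{\min}$ can be better at sufficiently high accuracy. The lower bound of Theorem 3.4 concerns zero initial values and exploration rates that do not increase with time. Finally, we do not know the counterpart of (7) for sampling along a Markov chain.
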